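\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{The Price of Measuring a Quantum Convolution Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of the quantum convolutional neural network (QCNN) of Kerenidis, Landman and Prakash produces a state in which each of $N$ pixels is written twice, in an amplitude and in a register. The state is measured at once. In this paper we determine how much this measurement can lose. We show that the acceptance probability of any quantum algorithm acting jointly on $n$ copies of the state can be estimated from $O(n\sqrt N)$ measured copies. If each pixel is set to zero independently with constant probability, $O(\sqrt{nN})$ measured copies suffice for dense images of bounded contrast. In the sublinear regime we prove matching lower bounds for every noise rate. Up to logarithmic factors, they also hold for quantum-inspired algorithms that query pixels adaptively. The first bound applies as well to amplitude encodings and to uniform quantum examples, for which the known general simulation uses about $N^{1-1/(2n)}$ classical queries.
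\end{abstract}

\section{Introduction}

Quantum machine learning routines often return a quantum state where a classical vector was wanted. One can measure this state and continue with classical data, or pass it to another quantum circuit. The QCNN of Kerenidis, Landman and Prakash \cite{KLP} makes the first choice. After convolution, non linearity and amplitude amplification, a layer with output image $x$ prepares
\begin{equation}\label{state}
\ket{\Psi_x}=\frac1{\sqrt S}\sum_{i=1}^N\sqrt{x_i}\,\ket i\ket{x_i},\qquad S=\sum_i x_i .
\end{equation}
A measurement returns a position, biased towards bright pixels, together with the exact value at that position. The layer is measured $\sigma N$ times, where $\sigma$ is called the sampling ratio.

Other architectures make the second choice \cite{Cong,Rattew}. It is therefore natural to ask what the QCNN gives up by measuring. Suppose that $n$ copies of \eqref{state} are kept and given to an arbitrary quantum classifier, which may entangle them. \emph{How many measured copies are needed to predict what this classifier does?} The question has a finite answer because of the value register: enough measurements in the standard basis reveal the whole state. To our knowledge it has not been studied.

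Quantum and classical data have been compared for many particular tasks. Low rank linear algebra can be dequantized by sampling \cite{Tang}, and classical sampling with queries is sometimes much stronger than copies of a state \cite{CHM}. Quantum examples \cite{BJ} save only a constant factor in the sample complexity of PAC learning \cite{AdW}. On the other hand, coherence helps considerably in property testing \cite{CNS} and in reading out linear functionals \cite{VN}.

For arbitrary tasks, the case of one copy is understood. One quantum query to $N$ bits can be simulated with $O(\sqrt N)$ classical queries, and Forrelation shows that this is nearly optimal \cite{AA}. The same $\sqrt N$ governs classical descriptions that predict one-copy observables \cite{Raz,GS,GPS}. For $n$ copies, the best general method we know treats them as $n$ quantum queries and uses about $N^{1-1/(2n)}$ classical ones \cite{AA,BGGS}. This exponent is optimal for query algorithms \cite{BS,SSW}, and the saving disappears at $n=\log N$. Parallel queries are known to be weaker than adaptive ones \cite{GSTW}, but that separation does not give a classical simulation. We will see that for copies the exponent stays at $1/2$.

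\section{Main results}

Our first result says that each coherent copy can be exchanged for $O(\sqrt N)$ measured ones, however many copies are processed together. Its formal version is Theorem \ref{thm:clean}.

\begin{result}[Simulation of Coherent Readout]\label{r1}
For every image $x$, the acceptance probability of any measurement on $\ket{\Psi_x}^{\otimes n}$ can be estimated within $\epsilon$ from
\[
O\left(\frac{n\sqrt N}{\epsilon}+\frac n{\epsilon^2}\right)
\]
standard basis measurements of $\ket{\Psi_x}$.
\end{result}

No assumption is made on the measurement. The same bound holds for amplitude encodings, with $\ell_2$ sampling, and for uniform quantum examples, with random classical examples. Thus a property of Boolean functions on $d$ bits that is testable from $\mathrm{poly}(d)$ quantum examples is testable from $2^{d/2}\mathrm{poly}(d)$ classical ones.

The output of a quantum convolution layer is noisy. Our second result shows that noise changes the dependence on $n$. We say that an image undergoes \emph{dropout} at rate $\gamma$ if each pixel is set to zero independently with probability $\gamma$, before any copy is prepared. The formal version is Theorem \ref{thm:noisy}.

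\begin{result}[Simulation for a Noisy Layer]\label{r2}
Consider images whose nonzero pixels and whose average value are bounded below by a constant. After dropout at rate $\gamma\le1/2$, the same task can be done with
\[
O\left(\frac1\epsilon\sqrt{\frac{nN}{\gamma}}\right)
\]
measurements, as long as this number is at most a small constant times $N$.
\end{result}

In the sublinear regime, the better of the two bounds is of order
\begin{equation}\label{mstar}
m^*=\frac{\sqrt N}{\epsilon}\,\min\left(n,\sqrt{n/\gamma}\right),
\end{equation}
where the minimum is $n$ if $\gamma=0$. Theorems \ref{thm:lower} and \ref{thm:query} show that this is the correct answer.

\begin{result}[Optimality]\label{r3}
Let $\epsilon$ be at most a small constant. If $m^*\le N^{1-\alpha}$ for a fixed $\alpha>0$, some measurement on $n$ copies requires $\Omega(m^*)$ samples, already for binary images. If $m^*\ge\sqrt N\ln^3N$, some measurement requires $\Omega(\min(m^*,N)/\ln^3N)$ accesses from any classical algorithm that can both sample and query pixels adaptively.
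\end{result}

Without noise, $\sqrt N$ coherent copies can therefore be worth almost the whole image. With a constant noise rate and constant precision, whatever can be decided from $\sigma N$ coherent copies can be decided with sampling ratio $O(\sqrt\sigma)$. The transition takes place at $\gamma=1/n$. The hard instances measure each copy separately, so entangling the copies does not raise the worst case cost.

All our bounds count samples. We make no claim on the running time of the estimators.

Section \ref{sec:model} describes the model and Section \ref{sec:prelim} recalls standard tools. The two simulations are in Sections \ref{sec:clean} and \ref{sec:noisy}, and the lower bound for sampling is in Section \ref{sec:lower}. Quantum-inspired algorithms are treated in the Appendix.

\section{The Output of a Quantum Convolution Layer}\label{sec:model}

\subsection{Images, samples and tests}

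An image is a vector $x\in[0,1]^N$, the cap of the activation function being normalized to $1$. Its values lie in a finite set of grey levels, which label an orthonormal basis of the second register in \eqref{state}. As in the final expression of the state in \cite{KLP}, there is no garbage register. A \emph{sample} is a pair $(i,x_i)$ obtained with probability $x_i/S$. An image is \emph{$\eta$-regular} if its nonzero pixels are at least $\eta$ and $S\ge\eta N$.

An \emph{$n$-copy test} is an operator $0\le T\le I$ on $n$ copies of the two registers. Every quantum algorithm that receives $n$ copies and outputs a bit defines such a test. Its acceptance probability is
\[
P_T(x)=\bra{\Psi_x}^{\otimes n}\,T\,\ket{\Psi_x}^{\otimes n}.
\]

\begin{definition}
Let $x'$ be obtained from $x$ by dropout at rate $\gamma\in[0,1/2]$. An estimator \emph{predicts} $T$ on $x$ with precision $\epsilon$ if, given independent samples of $x'$, it outputs a number within $\epsilon$ of $P_T(x')$ with probability at least $2/3$.
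\end{definition}

The probability includes the dropout. The estimator knows $T$ and the parameters, but neither the image nor its sum. If $x'=0$, the estimator is told so and we set $P_T(0)=0$. Throughout, $0<\epsilon\le1$.

\subsection{Noise}

A random image whose pixels are independent, each being zero with probability at least $\gamma$, is the dropout of another random image. This covers the noise used in the simulations of \cite{KLP}. There, convolution outputs bounded by $M$ receive independent Gaussian errors of deviation $2M\epsilon'$ before the capped ReLU. Each pixel then vanishes with probability at least $\Pr[\mathcal N(0,1)\le-1/(2\epsilon')]$. This rate does not depend on $N$, although it is very small when $\epsilon'$ is small.

\subsection{Labelled states}

Result \ref{r1} holds in a wider setting. Let $\mathcal H_1,\dots,\mathcal H_N$ be orthogonal spaces and let $v=\sum_iv_i\neq0$ with $v_i\in\mathcal H_i$. We call $\psi=v/\norm v$ a \emph{labelled state}. A sample is a classical description of $v_i$, where $i$ has probability $\norm{v_i}^2/\norm v^2$. The state \eqref{state} has $v_i=\sqrt{x_i}\ket i\ket{x_i}$. The amplitude encoding of a vector $y$ has $v_i=y_i\ket i$, and the uniform quantum example of a function $g$ has $v_i=\ket i\ket{g(i)}$.

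\section{Quantum Preliminaries}\label{sec:prelim}

\begin{theorem}[Fidelity \cite{Jozsa,FvdG}]\label{thm:fid}
The fidelity $F(\rho,\tau)=\norm{\sqrt\rho\sqrt\tau}_1^2$ of two density matrices is multiplicative under tensor products. For $0\le T\le I$ it satisfies $|\tr T(\rho-\tau)|\le\sqrt{1-F(\rho,\tau)}$. In dimension two, $F(\rho,\tau)=\tr\rho\tau+2\sqrt{\det\rho\det\tau}$.
\end{theorem}

The \emph{coherent state} of a vector $v\in\mathcal H$ is the unit vector
\[
\coh(v)=e^{-\norm v^2/2}\bigoplus_{k\ge0}\frac{v^{\otimes k}}{\sqrt{k!}}
\]
in the symmetric Fock space of $\mathcal H$. Measuring $k$ leaves $\Poi(\norm v^2)$ copies of $v/\norm v$. The Fock space of $\bigoplus_i\mathcal H_i$ is the tensor product of the Fock spaces of the $\mathcal H_i$, and under this identification $\coh(\sum_iv_i)=\bigotimes_i\coh(v_i)$.

For probability distributions we use the squared Hellinger distance $H^2=1-\int\sqrt{pq}$. It is subadditive over products, and satisfies $H^2\le\min(\mathrm{TV},\chi^2)$ and $\mathrm{TV}\le\sqrt2H$.

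\section{Simulation for an Arbitrary Image}\label{sec:clean}

We build from the samples an unbiased estimate $\Phi$ of the vector $\psi^{\otimes n}$. This estimate is very far from $\psi^{\otimes n}$, but its error is spread evenly over many directions. The errors of two independent estimates thus have a small inner product, even after $T$ is applied to one of them. The vector $\Phi$ is a U-statistic, which we analyse by Hoeffding's decomposition \cite{Hoeffding}. U-statistics are also used for multi-copy observables in classical shadow tomography \cite{HKP}.

\begin{theorem}[Simulation of Coherent Readout]\label{thm:clean}
Let $\psi$ be a labelled state and $T$ an $n$-copy test. If $m\ge20n\sqrt N/\epsilon+400n/\epsilon^2$, Algorithm \ref{alg:clean} uses $2m$ samples and estimates $\bra{\psi}^{\otimes n}T\ket{\psi}^{\otimes n}$ within $\epsilon$, with probability at least $2/3$.
\end{theorem}

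\begin{algorithm}[H]
\caption{Prediction from two sketches}\label{alg:clean}
\begin{algorithmic}[1]
\REQUIRE A test $T$ and two independent batches of $m$ samples.
\STATE \textbf{Step 1: Reweighting.} If sample $a$ of the first batch is $v_i$, set $X_a=v_i/\norm{v_i}^2$.
\STATE \textbf{Step 2: Sketches.} Let $\Phi$ be the average of $X_{a_1}\otimes\dots\otimes X_{a_n}$ over all tuples of distinct indices in $[m]$. Build $\Phi'$ from the second batch in the same way.
\STATE \textbf{Step 3: Ratio.} Output the real part of $\bra{\Phi'}T\ket\Phi/\langle\Phi'|\Phi\rangle$, or $0$ if the denominator vanishes.
\end{algorithmic}
\end{algorithm}

Rescaling $v$ does not change the output, so in the analysis we take $v=\psi$.

\subsection{Covariance of a sketch}

We have $\E X_a=\psi$, and $\E X_aX_a^\dagger=\sum_{v_i\ne0}v_iv_i^\dagger/\norm{v_i}^2$ is the projector onto the span of the $v_i$. Hence $Y_a=X_a-\psi$ has mean zero, and $Q=\E Y_aY_a^\dagger$ is the projector onto the orthogonal complement of $\psi$ in that span. Its rank is less than $N$.

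Let $\Pi_k$ be the projector onto the symmetric tensors having $k$ factors in the range of $Q$ and $n-k$ factors equal to $\psi$. These projectors are mutually orthogonal, and $\Pi_k$ has rank at most $\binom{N+k-1}k$.

\begin{lemma}\label{lem:cov}
We have $\E\Phi=\psi^{\otimes n}$ and $\E\Phi\Phi^\dagger=\sum_{k=0}^nw_k\Pi_k$, where $w_k=\binom nk/\binom mk$.
\end{lemma}

\begin{proof}
Let $\Sym$ be the projector onto symmetric tensors. Substitute $X_a=\psi+Y_a$ in the definition of $\Phi$. A fixed set of $k$ indices is contained in a fraction $w_k$ of the $n$-subsets of $[m]$, so
\[
\Phi=\sum_{A\subseteq[m],\ |A|\le n}w_{|A|}\,\Sym\Big(\bigotimes_{a\in A}Y_a\otimes\psi^{\otimes(n-|A|)}\Big).
\]
The $Y_a$ are independent and centered. Thus only $A=\emptyset$ contributes to the mean, and terms with different $A$ are uncorrelated. It follows that
\[
\E\Phi\Phi^\dagger=\sum_k\binom mkw_k^2\,\Sym\big(Q^{\otimes k}\otimes(\psi\psi^\dagger)^{\otimes(n-k)}\big)\Sym .
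\]
The last operator is the same for all $\binom nk$ placements of the factors $Q$, and its sum over these placements is $\Pi_k$. It therefore equals $\Pi_k/\binom nk$.
\end{proof}

\subsection{Variance of a matrix element}

\begin{lemma}\label{lem:var}
Let $t=n/m$, and assume $Nt^2\le1/2$. Then $\bra{\Phi'}T\ket\Phi$ has mean $P=\bra{\psi}^{\otimes n}T\ket{\psi}^{\otimes n}$ and
\[
\E\,|\bra{\Phi'}T\ket\Phi-P|^2\le2t+2Nt^2 .
\]
\end{lemma}

\begin{proof}
Put $\Gamma=\sum_{k\ge1}w_k\Pi_k$. By independence, the mean is $P$ and the second moment is $\tr[T(\Pi_0+\Gamma)T(\Pi_0+\Gamma)]$. Since $\tr T\Pi_0T\Pi_0=P^2$, the variance is
\begin{equation}\label{eq:var}
2\tr(T\Pi_0T\Gamma)+\tr(T\Gamma T\Gamma)\le2\norm\Gamma\tr(T^2\Pi_0)+\tr(T^2\Gamma^2),
\end{equation}
where the last term comes from Cauchy--Schwarz. Now $T^2\le I$ and $w_k\le t^k$. Hence $\norm\Gamma\le t$ and
\[
\tr\Gamma^2\le\sum_{k\ge1}\binom{N+k-1}kt^{2k}=(1-t^2)^{-N}-1\le\frac{Nt^2}{1-Nt^2}\le2Nt^2.\qedhere
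\]
\end{proof}

\subsection{Number of samples}

For $m$ as in Theorem \ref{thm:clean}, the bound of Lemma \ref{lem:var} is at most $\epsilon^2/100$. We apply it to $T$ and to $I$. By Chebyshev's inequality, with probability at least $1-0.32$ the numerator in Step 3 is within $\epsilon/4$ of $P$ and the denominator is within $\epsilon/4$ of $1$. The ratio is then within $(\epsilon/2)/(3/4)\le\epsilon$ of $P$. This proves Theorem \ref{thm:clean}.

A classifier with several labels is a family $T_c\ge0$ with $\sum_cT_c=I$. Since $\sum_cT_c^2\le I$, we may sum \eqref{eq:var} over $c$. The same number of samples then estimates the whole vector of class probabilities within $\epsilon$ in $\ell_2$ norm.

\section{Simulation for a Noisy Image}\label{sec:noisy}

To go below $n\sqrt N$ we use another estimator. Replacing the $n$ copies by a coherent state gives one tensor factor per pixel. The acceptance probability becomes a multilinear polynomial in the variables that indicate which pixels are present. Dropout makes each factor mixed on average, and this forces the coefficients of the polynomial to decay quickly.

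\begin{theorem}[Simulation for a Noisy Layer]\label{thm:noisy}
For each $\eta\in(0,1]$ there is a constant $C$ with the following property. Let $0<\gamma\le1/2$ and set
\[
\mu=\frac{8n}{\eta N},\qquad\zeta=\sqrt{\mu/\gamma},\qquad\lambda=\frac{C\zeta}{\epsilon}.
\]
If $\lambda\le1$, Algorithm \ref{alg:noisy} predicts any $n$-copy test on every $\eta$-regular image, with dropout rate $\gamma$ and precision $\epsilon$. It uses $O(\lambda N)=O_\eta(\epsilon^{-1}\sqrt{nN/\gamma})$ samples.
\end{theorem}

The restriction on $\lambda$ is mild, since $O(\eta^{-1}N\ln N)$ samples reveal the entire image. The algorithm uses a polynomial $G_T$ defined in Equation \eqref{eq:G} below. Step 1 is a collision estimate of the sum, of the kind studied in \cite{BT}, and Step 2 uses Horvitz--Thompson weights \cite{HT}.

\begin{algorithm}[H]
\caption{Prediction after dropout}\label{alg:noisy}
\begin{algorithmic}[1]
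\REQUIRE A test $T$ and samples of $x'$. Let $\beta=20/(\lambda\sqrt N)$.
\STATE \textbf{Step 1: Sum estimation.} Compute $Z=\langle\Phi'|\Phi\rangle$ as in Algorithm \ref{alg:clean}, for one copy and batches of size $\lceil\lambda N\rceil$. Draw $\xi$ uniformly in $[0,\beta]$ and set $\widehat S=(1-\beta-\xi)/Z$.
\STATE \textbf{Step 2: Sampling.} Draw $\Poi(\lambda\widehat S)$ new samples. Set $r_i=1/(1-e^{-\lambda x_i})$ for the pixels that appear, and $r_i=0$ for the others.
\STATE \textbf{Step 3: Ratio.} Output $G_T(r)/G_I(r)$. If a denominator vanishes at any step, or if Step 2 asks for more than $100\lambda N$ samples, stop and output $0$.
\end{algorithmic}
\end{algorithm}

\subsection{The acceptance polynomial}

Let $J$ be the support of $x$. For $i\in J$, let $\omega_i$ be the vacuum state of pixel $i$, and let $\tau_i$ be the projector onto $\coh(\sqrt{\mu x_i}\ket i\ket{x_i})$. Put
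\[
D_i=\tau_i-\omega_i,\qquad u_i=1-\tr\omega_i\tau_i=1-e^{-\mu x_i}\le\mu .
\]
Pixels outside $J$ remain in the vacuum. Let $\widetilde T$ be the test on Fock space that counts the copies, rejects if there are fewer than $n$, and otherwise applies $T$ to the first $n$. For $r\in\R^J$ define
\begin{equation}\label{eq:G}
G_T(r)=\tr\Big[\widetilde T\,\bigotimes_{i\in J}(\omega_i+r_iD_i)\Big].
\end{equation}
A factor with $r_i=0$ is the vacuum. So $G_T(r)$ depends only on the pixels with $r_i\ne0$, and Step 3 can be computed from the samples.

Let $b\in\{0,1\}^J$ indicate the pixels that survive dropout, and let $S'=\sum_ix_i'$. By the properties of coherent states,
\begin{equation}\label{eq:target}
G_T(b)=h\,P_T(x'),\qquad G_I(b)=h,\qquad\text{where }h=\Pr[\Poi(\mu S')\ge n].
\end{equation}

\subsection{Decay of the coefficients}

Write $G=G_T$ and $\mathcal B=[1/4,1-\gamma]^J$.

\begin{lemma}\label{lem:lip}
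For $r,s\in\mathcal B$ we have $|G(r)-G(s)|\le\zeta\norm{r-s}_2$.
\end{lemma}

\begin{proof}
Consider one pixel and omit its index. The states $\omega+rD$ and $\omega+sD$ live in a common plane. The trace of their product is $1-u[r(1-s)+s(1-r)]$, and their determinants are $ur(1-r)$ and $us(1-s)$. By Theorem \ref{thm:fid},
\[
1-F=u\Big(\sqrt{r(1-s)}-\sqrt{s(1-r)}\Big)^2=\frac{u(r-s)^2}{\big(\sqrt{r(1-s)}+\sqrt{s(1-r)}\big)^2}\le\zeta^2(r-s)^2,
\]
because both products under the roots are at least $\gamma/4$. We conclude with $1-\prod_iF_i\le\sum_i(1-F_i)$ and Theorem \ref{thm:fid}.
\end{proof}

For the terms of higher degree we use the inner product behind the quantum $\chi^2$-divergence of \cite{Temme}. Its good behaviour under tensor products was exploited in \cite{CaoLu}.

\begin{lemma}\label{lem:bessel}
Let the $r_i$ be independent real random variables with mean vector $\bar r\in\mathcal B$ and variances at most $V$, where $1\le V\le1/(6\zeta)$. Then $\E G(r)=G(\bar r)$ and $\Var G(r)\le37V^2\zeta^2$.
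\end{lemma}

\begin{proof}
Compress $\widetilde T$ to the product of the planes above. On its plane, $\rho_i=\omega_i+\bar r_iD_i$ is invertible. Let $\rho=\bigotimes_i\rho_i$ and expand
\[
G(r)=\sum_{A\subseteq J}c_A\prod_{i\in A}(r_i-\bar r_i).
\]
This gives the claim on the mean. Moreover $c_A=\tr BE_A$, where
\[
B=\rho^{1/4}\widetilde T\rho^{1/4},\qquad E_A=\bigotimes_{i\in A}\rho_i^{-1/4}D_i\rho_i^{-1/4}\otimes\bigotimes_{i\in J\setminus A}\rho_i^{1/2}.
\]
Since $\tr D_i=0$, the $E_A$ are orthogonal for the Hilbert--Schmidt product. Also $\tr B^2\le\tr\rho\widetilde T^2\le1$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_A\frac{c_A^2}{\prod_{i\in A}\kappa_i}\le1,\qquad\kappa_i=\tr\big(\rho_i^{-1/2}D_i\rho_i^{-1/2}D_i\big).
\end{equation}

We now bound $\kappa_i$, omitting the index. Let $q=\bar r(1-\bar r)\ge\gamma/4$. The eigenvalues of $\rho$ have sum $1$, product $uq$ and difference $\sqrt{1-4uq}>0$. In its eigenbasis, $D$ has diagonal $(a,-a)$ and an off-diagonal entry $z$. From $\tr D^2=2u$ we get $|z|^2\le u$. From $\tr\rho D=u(2\bar r-1)$ and $1-4uq\ge(2\bar r-1)^2$ we get $|a|\le u$. Therefore
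\[
\kappa=\frac{a^2}{uq}+\frac{2|z|^2}{\sqrt{uq}}\le\frac uq+2\sqrt{\frac uq}\le4\zeta^2+4\zeta\le6\zeta .
\]

By independence, $\Var G(r)\le\sum_{A\ne\emptyset}c_A^2V^{|A|}$. The coefficients with $|A|=1$ form the gradient of $G$ at $\bar r$, so they contribute at most $V\zeta^2$ by Lemma \ref{lem:lip}. Since $6\zeta V\le1$, Equation \eqref{eq:bessel} bounds the contribution of the sets with $|A|\ge2$ by $(6\zeta V)^2$.
\end{proof}

\subsection{Sampling with a fixed intensity}

The definitions and the condition $\lambda\le1$ imply
\[
\zeta\le\epsilon/C,\qquad\sqrt N\ge\lambda\sqrt N\ge4C,\qquad\beta\le5/C .
\]
We take $C$ to be a large absolute multiple of $1/\eta$.

Suppose first that Step 2 is run with $\widehat S=\theta S'$, for a fixed $\theta\in[1-3\beta,1]$, and with no limit on the number of samples. Taking the dropout into account, the pixels $i\in J$ appear independently, with probabilities $(1-\gamma)(1-e^{-\theta\lambda x_i})$. Using the concavity of $1-e^{-z}$, and $1-e^{-z}\ge z/2$ on $[0,1]$, we obtain
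\[
(1-\gamma)\theta\le\E r_i\le1-\gamma,\qquad\Var r_i\le\frac1{1-e^{-\lambda x_i}}\le\frac2{\lambda\eta}.
\]
We pass from $G(r)$ to $G(b)$ in three steps.
\begin{itemize}
\item By Lemma \ref{lem:bessel} with $V=2/(\lambda\eta)$, the root mean square of $G(r)-G(\E r)$ is at most $14\epsilon/(C\eta)$.
\item By Lemma \ref{lem:lip}, $|G(\E r)-G(\E b)|\le3\beta\zeta\sqrt N=60\epsilon/C$.
\item By Lemma \ref{lem:bessel} with $V=1$, the root mean square of $G(b)-G(\E b)$ is at most $7\epsilon/C$.
\end{itemize}
Say that a \emph{miss} occurs if $|G_T(r)-G_T(b)|$ or $|G_I(r)-G_I(b)|$ exceeds $\epsilon/8$. For $C$ large, a miss has probability at most $1/100$, for each fixed $\theta$.

\subsection{Conclusion and number of samples}

In the algorithm, $\theta=\widehat S/S'$ is random and correlated with the dropout. The variable $\xi$ is there to control this correlation.

Given $x'\ne0$, Lemma \ref{lem:var} shows that $S'Z$ has mean $1$ and variance at most $4/(\lambda^2N)$. So $|S'Z-1|\le\beta$ except with probability $1/100$. Condition on $x'$ and on such a value of $Z$. Then $\theta=(1-\beta-\xi)/(S'Z)$ lies in $[1-3\beta,1]$ and has density at most $2/\beta$. Let $\phi(x',\theta)$ be the conditional probability of a miss. The probability that $Z$ is accurate and a miss occurs is at most
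\[
\E_{x'}\int_{1-3\beta}^1\frac2\beta\,\phi(x',\theta)\,d\theta\le6\max_\theta\E_{x'}\phi(x',\theta)\le\frac6{100}.
\]
When $Z$ is accurate we also have $\widehat S\le N$, so the sample limit is exceeded with probability at most $1/100$.

Finally, $\E S'\ge S/2$ and $\Var S'\le S/4$. Thus $S'\ge S/4\ge\eta N/4$ except with probability $4/(\eta N)\le1/100$. In that case $\mu S'\ge2n$, and Chebyshev's inequality gives $h\ge1-2n/(n+1)^2\ge1/2$.

Outside all these events, \eqref{eq:target} shows that the output is within $(\epsilon/4)/(3/8)\le\epsilon$ of $P_T(x')$. The total failure probability is less than $1/3$, and $O(\lambda N)$ samples are used. This proves Theorem \ref{thm:noisy}.

\section{Lower Bound for Sampling}\label{sec:lower}

\begin{theorem}[Optimality]\label{thm:lower}
There is a constant $\epsilon_0>0$ such that the following holds for every $\alpha>0$ and all large $N$. Let $\epsilon\le\epsilon_0$, $\gamma\in[0,1/2]$ and $m^*\le N^{1-\alpha}$. There is an $n$-copy test whose prediction with precision $\epsilon$, on all binary $1/3$-regular images with dropout rate $\gamma$, requires $\Omega_\alpha(m^*)$ samples.
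\end{theorem}

The idea is that a filter which cancels exactly on an image never responds to its quantum state. A response of size $1/n$ is then visible with $n$ copies, whereas samples see the cancellation only statistically. Dropout creates a background response of order $\gamma$, which raises the detection threshold to $\sqrt{\gamma/n}$.

Here and in the Appendix we assume that $N$ has the required divisibility. Otherwise we add $o(N)$ zero pixels to a smaller instance, which affects only constants.

\subsection{Detecting the response of a filter}

A \emph{paired image} encodes $N/2$ signs, with $+1$ as the pixel pair $(1,0)$ and $-1$ as $(0,1)$. A \emph{filter} is a real symmetric matrix $0\le E\le I$ on the position register, with $\tr E\le N/4$, whose two diagonal entries in each pair are equal. For a binary image, one copy of $\ket{\Psi_x}$ passes $E$ with probability $c(x)=x^TEx/S$.

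\begin{lemma}\label{lem:filter}
There is a constant $C_1\ge25$ with the following property. Let $N$ be large, $\epsilon\le1/100$, and suppose that
\[
\Delta:=\frac{C_1\sqrt N}{\min(m^*,N)}\le\frac18 .
\]
For each filter there are an $n$-copy test $T$ and a number $p$ such that, for every paired image $x$, with probability at least $0.99$ over the dropout,
\[
c(x)\le\Delta\ \Longrightarrow\ P_T(x')<p-\epsilon,\qquad c(x)\ge8\Delta\ \Longrightarrow\ P_T(x')>p+\epsilon .
\]
\end{lemma}

\begin{proof}
Write $x'=(1-\gamma)x+e$, where the entries of $e$ are independent, centered and bounded by $1$. Then
\[
\E\,x'^TEx'=(1-\gamma)^2x^TEx+\gamma(1-\gamma)\frac{\tr E}2,\qquad\E S'=(1-\gamma)\frac N2 .
\]
Both variances are $O(N)$, since $\norm{Ex}^2\le N$ and $\tr E^2\le N$. For a large constant $C_1$, with probability $0.99$ the ratio $c(x')$ is thus within $C_1/\sqrt N\le\Delta$ of $(1-\gamma)c(x)+\gamma\tr E/N$. Put
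\[
a=\gamma\tr E/N+2\Delta\le\max(\gamma,3\Delta)\le1/2 .
\]
Then $c(x')\le a$ in the first case of the lemma, and $c(x')\ge a+\Delta$ in the second.

Let $t=\min(1,1/\sqrt{na})$. By \eqref{mstar}, $\Delta\min(n,\sqrt{n/\gamma})\ge25\epsilon$. Hence $nt\Delta\ge\min(25\epsilon,\sqrt{n\Delta/3})=25\epsilon$, and $\Delta'=25\epsilon/(nt)$ is at most $\Delta$. We compare the characteristic functions of $\Bin(n,a)$ and $\Bin(n,a+\Delta')$ at $t$. They equal $w^n$ and $w^n(1+z)^n$, where
\[
w=1+a(e^{\mathrm it}-1),\qquad z=\Delta'(e^{\mathrm it}-1)/w .
\]
From $1-at^2\le|w|^2\le1$ we get $|w|^n\ge1/\mathrm e$ and $23\epsilon\le n|z|\le36\epsilon$. Therefore
\[
|w^n(1+z)^n-w^n|\ge\frac{n|z|-(n|z|)^2}{\mathrm e}>4\epsilon .
\]
The two binomial laws are thus at total variation distance more than $2\epsilon$. Their likelihood ratio is monotone, so this distance is attained by a threshold. Let $T$ measure each copy with $E$ and accept if the number of passes reaches this threshold. Its acceptance probability increases with $c(x')$, and we take for $p$ the average of its values at $a$ and $a+\Delta'$.
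\end{proof}

It now suffices to give two distributions of paired images, the first with $c(x)\le\Delta$ and the second with $c(x)\ge8\Delta$, each with probability at least $0.99$. A predictor for $T$ identifies either distribution with probability at least $2/3-0.02$. Its observations in the two cases must then be at total variation distance more than $1/4$.

\subsection{Edge detection}

Our two distributions use the balanced and constant strings of Deutsch and Jozsa \cite{DJ}. Fix an even integer $k>1/\alpha$ and divide the signs into $d=N/(2k)$ blocks of length $k$. Let $\delta=32\Delta$, which is at most $1$ if $\epsilon_0$ is small.

In the first distribution, the blocks are independent uniform balanced strings. In the second, each block is independently replaced, with probability $\delta$, by a constant string of random sign.

Let $E$ project each block onto $(1,-1,\dots,1,-1)/\sqrt{2k}$. If a block is drawn as a $k\times2$ patch, this is a vertical edge detector. The response $c(x)$ is half the fraction of constant blocks. It is $0$ in the first case. In the second it is at least $\delta/4=8\Delta$ with probability $1-o(1)$, since $\delta d\to\infty$.

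\subsection{What the samples reveal}

Let $m=\lfloor c_0m^*\rfloor$ for a small constant $c_0$. The pairs hit by $m$ samples of $x'$ are independent of the signs, and their joint law is invariant under permutations of the pairs. The samples can therefore be simulated from the signs of a uniformly random set of at least $m$ pairs. Revealing each sign independently with probability $\pi=4m/N$ provides such a set with probability $1-o(1)$.

Consider a block with $j$ revealed signs.
\begin{itemize}
\item If $j\le1$, the two laws coincide.
\item If $2\le j\le k/2$, every pattern has probability at least $2^{-k}$ under the first law, so $H^2\le\chi^2\le2^{k+1}\delta^2$.
\item If $j>k/2$, then $H^2\le\mathrm{TV}\le\delta$.
\end{itemize}
At least $j$ signs of a block are revealed with probability at most $2^k\pi^j$. Moreover $\pi\delta=O(c_0/\sqrt N)$ and $\pi\le4N^{-\alpha}$. Summing over the blocks,
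\[
H^2=O_k\big(N\pi^2\delta^2+N\pi^{k/2+1}\delta\big)=O_k\big(c_0^2+N^{(1-\alpha k)/2}\big).
\]
For small $c_0$ and large $N$, the total variation distance is less than $1/4$. This proves Theorem \ref{thm:lower}.

\section{Conclusions}

In the sublinear regime, $n$ coherent copies of the output state of a quantum convolution layer are worth about $\sqrt N\min(n,\sqrt{n/\gamma})$ measured ones in the worst case. The bound is tight up to constants when it is polynomially smaller than $N$, and up to logarithms beyond. In particular, for a regular layer with a constant noise rate, a vanishing sampling ratio suffices for every decision that can be made from $o(N)$ coherent copies.

Our estimators evaluate matrix elements of the test, which can be expensive. It would be interesting to identify the classifiers for which they run in sublinear time. We also leave open the exact logarithmic factors for adaptive queries, and for sampling when $m^*$ is close to $N$.

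\appendix
\section{Appendix: Quantum-Inspired Classical Algorithms}

A quantum-inspired algorithm knows the norm of the image, can sample from it, and can query pixels of its choice \cite{Tang}. For binary images, $\ell_2$ sampling coincides with ours. Such an algorithm solves the edge detection problem easily by reading whole blocks. We show that a global filter is still hard for it.

\begin{theorem}\label{thm:query}
Let $N$ be large, $\epsilon\le1/100$, $\gamma\in[0,1/2]$ and $m^*\ge\sqrt N\ln^3N$. There is an $n$-copy test whose prediction with precision $\epsilon$, on all binary $1/3$-regular images with dropout rate $\gamma$, requires $\Omega(\min(m^*,N)/\ln^3N)$ samples and adaptive queries of $x'$ in total, even if $S'$ is given.
\end{theorem}

The instance is a small-gap version of the vector in subspace problem \cite{Raz}. As in the lower bound for Forrelation \cite{AA}, we work with Gaussian inputs.

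\begin{proof}
Let $\ell=\lceil\log_2N\rceil$, and let $d=N/(2\ell)$, which we assume to be even. Put $\Lambda=3\sqrt{\ln N}$ and $m=\lfloor c_0\min(m^*,N)/\ln^3N\rfloor$. With $\Delta$ from Lemma \ref{lem:filter}, set $\delta=32\ell\Lambda^2\Delta$. Both $\Delta$ and $\delta$ are $o(1)$.

\paragraph{The subspace.}
There is a projector $\Pi$ of rank $d/2$ on $\R^d$ such that every $m\times m$ principal submatrix $U_R$ of $U=I-2\Pi$ satisfies
\[
\norm{U_R}\le\varrho,\qquad\text{where }\varrho=O\big(\sqrt{m\ln d/d}\big)=o(1).
\]
This follows from the usual net argument \cite{BDDW}. For a Haar random $\Pi$ and a fixed unit vector $z$, concentration on the sphere gives $\Pr[|z^TUz|>t]\le2e^{-\Omega(dt^2)}$. For each of the at most $d^m$ supports, take a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of $U_R$ is at most twice the largest value of $|z^TUz|$ on its net, and a union bound concludes.

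\paragraph{The images.}
Draw a centered Gaussian $y\in\R^d$ with covariance $I+U$ in the first case, and $I+(1-2\delta)U$ in the second. In the first case $\Pi y=0$. In the second, $\norm{\Pi y}^2/(2\delta)$ is chi-squared with $d/2$ degrees of freedom, so $\norm{\Pi y}^2\ge\delta d/2$ with probability $1-o(1)$. In both cases the coordinates have variance at most $2$, so $\norm y_\infty\le\Lambda$ with probability $1-o(1)$.

For each $i$, choose signs $s_{i1},\dots,s_{i\ell}$ that make $\sum_j2^{-j}s_{ij}$ closest to $y_i/\Lambda$. The error is at most $1/N$ when $|y_i|\le\Lambda$. Let $x$ be the paired image of these signs. Let $W$ be the linear map whose $i$-th output is $\sum_j2^{-j}$ times the difference of the two pixels of pair $(i,j)$. Its rows are orthogonal and have norm less than $1$, so $E=W^T\Pi W$ is a filter. When $\norm y_\infty\le\Lambda$,
\[
\left|\sqrt{c(x)}-\sqrt{2/N}\,\norm{\Pi y}/\Lambda\right|\le1/N .
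\]
With probability $1-o(1)$, we thus have $c(x)\le N^{-2}\le\Delta$ in the first case, and $\sqrt{c(x)}\ge4\sqrt\Delta-1/N\ge3\sqrt\Delta$ in the second. By Lemma \ref{lem:filter}, it remains to show that $m$ accesses cannot distinguish the two cases.

\paragraph{Adaptive queries.}
The set of pairs whose nonzero pixel is dropped is independent of $y$. Fix this set and the coins of the algorithm. Then $S'$ is known, and each sample or pixel query is answered by reading one coordinate of $y$. We may therefore consider a deterministic algorithm that reads exactly $m$ distinct coordinates.

Its list of answers $z\in\R^m$ determines the ordered set $R=R(z)$ of coordinates read. Suppose that $y$ is a centered Gaussian whose covariance $\Sigma$ has invertible $m\times m$ principal submatrices. Each answer, given the previous ones, follows the usual Gaussian conditional law. By the chain rule, the density of $z$ is the $\mathcal N(0,\Sigma_{R(z)})$ density evaluated at $z$. Moreover $z^T\Sigma_R^{-1}z$ is the sum of the squares of the $m$ standardized conditional deviations, so its expectation is $m$.

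Let $p_0,p_1$ be the densities of $z$ in our two cases. Let $\bar p$ be its density for the midpoint covariance $\Sigma=I+(1-\delta)U$, so that the two cases have covariances $\Sigma\pm\delta U$. Put
\[
K=\delta\,\Sigma_R^{-1/2}U_R\Sigma_R^{-1/2},\qquad g=\Sigma_R^{-1/2}z .
\]
Then $\norm K\le2\delta\varrho\le1/2$, and for every $z$,
\[
\ln\frac{\sqrt{p_0p_1}}{\bar p}=-\frac14\ln\det(I-K^2)-\frac12\,g^TK^2(I-K^2)^{-1}g\ge-4\delta^2\varrho^2\norm g^2 .
\]
Under $\bar p$ we have $\E\norm g^2=m$, so Jensen's inequality gives $\int\sqrt{p_0p_1}\ge\exp(-4\delta^2\varrho^2m)$. Hence
\[
H^2\le4\delta^2\varrho^2m=O\left(\frac{m^2\ln^6N}{\min(m^*,N)^2}\right)=O(c_0^2).
\]
For small $c_0$ the total variation distance is less than $1/4$, which proves the theorem.
\end{proof}

\end{document}
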